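# The Exact Memory Threshold for Bounded Worst-Case Queues under Local Load Balancing in Fat Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ofan balances AI training traffic on a fat tree by giving each edge switch one round-robin pointer for every other edge switch. Its authors showed that its queues are bounded in an approximate model, while those of four destination-oblivious rules grow with the message size $m$. They left open whether the pointers are necessary, and whether another scheme could do better.

We answer both questions for *local* schemes, which use no feedback between racks. We take the worst case over line-rate workloads with one packet of jitter per destination, on a three-level fat tree of radix $k=2w$ with $N$ racks. Queues can be kept bounded if and only if every rack may use $w^{N-1}$ states, which is exactly the size of Ofan's state space. With fewer states, or without reading destinations, the optimal queue size and completion-time overhead for fixed $k$ are $\Theta(\sqrt m)$ with private randomness, and $\Theta(m^{1/3})$ with a shared seed and clock. Moreover, for $m\ge 2k^{10}$, Ofan's expected maximum delay is $\Theta(\min\{N,\sqrt{N\log m}\})$. No local scheme improves on this by more than an absolute constant factor, even with unlimited memory.

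## 1 Introduction

**Spraying at line rate.** AI collectives drive a fabric at full capacity, so an imbalance among parallel paths does not drain. McClure et al. [1, 2] therefore call a load-balancing (LB) scheme optimal if its queues stay bounded as the message size $m$ grows. On random permutations, they find $\Theta(\sqrt m)$ queues for two forms of random spraying, and $\Theta(m)$ queues for plain round-robin and join-the-shortest-queue (JSQ). Building on DRB [3], they propose Ofan, in which switches rotate over their uplinks separately for each group of destinations.

**What was missing.** The thesis of [1] is that per-destination state is the remedy, and that switches are the best place for it. Establishing this requires a bound against all competing schemes. The lower bounds of [1] cover four specific rules, and adaptive rules such as DRILL and adaptive routing (AR) are only simulated. Beyond the first hop, the bound for Ofan itself rests on an $ND/D/1$ approximation. Nothing rules out a cheaper scheme, for instance one that hashes many destinations onto one pointer or replaces pointers with a clock.

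**An exact threshold.** We prove that in the worst case over line-rate workloads with unit jitter, no cheaper local scheme exists. With 64-port switches and one packet size, an Ofan edge switch stores 10,235 bits. If a single rack has one bit fewer, then under any local scheme the worst-case queues grow polynomially in $m$. The proof has three ingredients.

**(1) Lost slots stay lost.** When a group of parallel links is offered its full capacity, an idle slot is never recovered. Each such group thus imposes an approximate linear equation on the choices of the racks that feed it.

**(2) All racks must agree.** A local rack cannot tell what the others are sending. By chaining the equations of different workloads, we show that any good scheme follows one approximately additive rule, common to all sources and destinations. Jitter forces this rule to vary slowly in time.

**(3) Forgetting creates noise.** To follow such a rule, a rack must know how many packets it has sent to each destination, modulo the number of uplinks. A rack that cannot store these counts keeps making fresh errors. A martingale argument shows that they cannot cancel.

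**Contributions.** For the model of §2, we prove the following.

- **Memory threshold.** A local scheme with one rack that is destination-oblivious, or has fewer states than Ofan, has unbounded worst-case queues. For fixed radix, the growth is $\Omega(\sqrt m)$ with private coins and $\Omega(m^{1/3})$ with a shared seed (Thm. 1).
- **Tight exponents.** Stateless destination-oblivious schemes attain both rates. In particular, a shared seed and clock break the square-root barrier (Thm. 2).
- **Optimality of Ofan.** We bound the delay of Ofan and of its pipe-based variant at all five layers, with no queueing approximation (Thm. 3). For $m\ge2k^{10}$, each is within a constant factor of every local scheme that shares state among the same ports (Thm. 4).
- **Short messages.** On worst-case partial permutations with $m\ge k$, every scheme that is local in its first $k/2$ slots has completion-time overhead $\Omega(\sqrt k)$. Ofan matches this up to a factor $O(\sqrt{\log m})$ (Thm. 5).

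§2 defines the model, §3 presents the threshold, and §4 analyzes Ofan. §5 discusses limitations and §6 earlier work. All proofs are in the appendices.

## 2 Background and Methodology

### 2.1 Network and Workloads

**Fat tree.** We use a three-level fat tree of radix $k=2w\ge4$. A *rack* is an edge switch together with its $w$ hosts. There are $k$ pods, $N=2w^2$ racks, $n=Nw$ hosts, $w^2$ cores and $5n$ switch output queues. Packets follow shortest paths. Hence a packet that leaves its rack on uplink $a\in\{1,\dots,w\}$ enters its destination rack on downlink $a$.

**Queues.** Time is slotted, and each link serves one packet per slot in FIFO order, with a fixed rule for ties. As in the analysis of [1], packets have equal size, buffers are infinite, and there are no ACKs, failures or congestion control. Propagation delays are zero, so a packet's delay is the time it spends waiting.

**Workloads.** In a workload of size $m$, each host sends at most one packet in each of the slots $1,\dots,m$. Destinations may change from packet to packet. The workload is fixed before the scheme draws its random bits. It is

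- *admissible* if, in every interval $I$ of slots, at most $|I|+1$ packets are sent to any one host;
- *exact* if, in every slot, at most one packet is sent to any one host;
- a *partial permutation* if it is exact and has the same source–destination pairs in all $m$ slots.

The extra packet in the first definition is the jitter. On an admissible workload, an ideal single switch would delay no packet by more than one slot.

**Metrics.** We take the maximum, over admissible workloads of size $m$, of the expectation of each of the following:

- $\Delta(m)$: the largest delay of a packet.
- $\Gamma(m)$: the collective completion time (CCT) overhead, that is, the number of slots after slot $m$ needed to deliver all packets.
- $q(m)$: the number of waiting packets, averaged over the $5n$ queues and the ends of slots $1,\dots,m$.

Clearly $\Gamma\le\Delta$ and $q\le\Delta$. Also $\Gamma\ge1$, since two packets may be sent to one host in slot $m$. Throughout, $c$ denotes a positive absolute constant.

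### 2.2 LB Schemes

**Local schemes.** In each slot, a rack sees the source–destination pairs of the packets that its hosts send in that slot. It also sees its own *state*, the slot number and a read-only random string. From these it chooses an uplink for each outgoing packet, and its next state. The rule is arbitrary, and may depend on the rack and on $m$. Our lower bounds place no restriction on aggregation switches.

The clock and the random string are free. Anything else that a rule uses about the past counts as state, including queue lengths and sequence numbers kept by hosts. With *private coins*, racks have independent strings. With a *shared seed*, they all read the same string.

A rack is *destination-oblivious* if its choices depend on the workload only through which of its hosts send packets out of the rack in which slots. Such a rack may have any amount of memory.

**Feedback.** A scheme is *local until $\tau$* if it is local in slots $1,\dots,\tau$ and routes arbitrarily afterwards, possibly with global knowledge. This models a scheme whose racks need $\tau$ slots to react to anything outside. A local scheme has $\tau=\infty$. We write
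$$T=\min\{\lfloor m/2\rfloor,\tau\},$$
and assume $T\ge1$.

**Pipes.** Let $p$ divide $w$. A scheme has *width $p$* if each rack is divided into *units* of $p$ hosts, and each unit runs its own local rule on its own hosts' packets. There are $U=n/p$ units. Host-based schemes have width 1, and every local scheme has width $w$.

## 3 The Memory Threshold

### 3.1 Queue-Size Lower Bounds

Our main theorem needs only one deficient rack. All others may have unlimited memory.

**Theorem 1.** *Consider a scheme that is local until $\tau$. Suppose that some rack either*

1. *has at most $(1-\delta)w^{N-1}$ states for some $\delta>0$, in which case let $D=N-1$; or*
2. *is destination-oblivious, in which case let $D=1$ and $\delta=1/2$.*

*Let $\theta=1/2$ if the scheme uses private coins, and $\theta=1/3$ if it uses a shared seed. Then*
$$\min\{\Gamma(m),\ 1+Nq(m)\}\ \ge\ c\,\frac{\delta^{3/2}}{(wD)^2}\,T^{\theta}.$$

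The proof is in Appendices A and B. Even one bit below the threshold, where $\delta=1/2$, the coefficient is only polynomially small in $k$.

**Adaptive rules.** Case 2 covers every rule that picks an uplink from the history of its own uplink queues and from private coins. It therefore gives worst-case $\Omega(\sqrt m)$ queues for DRILL, Choice, DLB and AR, for which Table 1 of [1] lists no bound. No tuning of such a rule can help.

### 3.2 Matching Schemes

**Random spraying.** Random packet spraying (RPS) sends each packet along an independent, uniformly random shortest path.

**Slow rotation.** With a shared seed, it is better for all racks to send through the *same* core, and to move together to the next core every $L$ slots. Packets that stay in their pod use the aggregation switch attached to that core. After each full cycle, the seed provides a fresh random offset.

Concentrating the traffic creates queues of order $L$. In exchange, jitter matters only at the roughly $m/L$ changes of core. The workload cannot predict these times, so their errors add up to order $\sqrt{m/L}$. The two costs balance at $L=m^{1/3}$.

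**Theorem 2.** *RPS and slow rotation are destination-oblivious and need no state besides the clock. For fixed $k$:*

1. *RPS uses private coins and has $\Delta(m)=O(\sqrt m)$.*
2. *Slow rotation with $L=\lceil m^{1/3}\rceil$ has $\Delta(m)=O(m^{1/3})$.*
3. *On exact workloads, slow rotation with $L=1$ and any offsets delays no packet by more than $62w^2$ slots.*

The proof is in Appendix C. Part 3 explains our choice of workloads. On perfectly synchronous traffic, including permutations, a clock alone keeps the queues bounded. A lower bound against all destination-oblivious schemes must therefore allow jitter, and Thm. 1 shows that one packet is enough.

Thms. 1 and 2, with Thm. 3 below, determine the optimal growth rate for every memory size.

**Corollary.** *Fix $k$. Among local schemes, the best possible growth of each of $\Delta(m)$, $\Gamma(m)$ and $q(m)$ is given by Table 1.*

**Table 1: Optimal worst-case growth for local schemes.**

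| Racks | Randomness | Growth | Attained by |
|---|---|---|---|
| Fewer than $w^{N-1}$ states, or destination-oblivious | Private coins | $\Theta(m^{1/2})$ | RPS |
| Fewer than $w^{N-1}$ states, or destination-oblivious | Shared seed | $\Theta(m^{1/3})$ | Slow rotation |
| At least $w^{N-1}$ states | Either | $O(1)$ | Ofan |

## 4 Ofan

### 4.1 Bounded Queue Sizes

**Algorithm.** We recall the pipe-based scheme pOfan of [1]. The $w$ lower ports of each edge and aggregation switch are divided into pipes of $p$ ports. An edge pipe has one pointer for each other rack, and an aggregation pipe has one for each other pod. A packet going up takes the uplink indicated by its pointer, which then advances in a fixed cyclic order. Initial positions are independent and uniform. Ofan is the case $p=w$, so its edge switches have exactly $w^{N-1}$ states.

**Theorem 3.** *Let $U=n/p$. On every admissible workload, pOfan delays no packet by more than $27(U+1)$ slots, and its expected maximum delay is $O(\sqrt{U\log(km)})$. On partial permutations, both bounds hold with $kw/p$ in place of $U$.*

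The proof is in Appendix D. All implied constants in this section are absolute.

### 4.2 More Memory Does Not Help

**Theorem 4.** *Consider a scheme that is local with width $p$ until $\tau$, with unlimited memory and a shared seed. If $T\ge k^{10}$, then*
$$\Delta(m)\ge c\,\min\{U,\sqrt{U\log T}\}\qquad\text{and}\qquad\Gamma(m)\ge c\sqrt U .$$
*Hence, for $m\ge2k^{10}$, the least possible $\Delta(m)$ among local schemes of width $p$ is*
$$\Theta\big(\min\{n/p,\ \sqrt{(n/p)\log m}\}\big),$$
*and pOfan attains it.*

**Switches versus hosts.** This gives the exact order of the consolidation gain observed in [1]. For $2k^{10}\le m\le2^N$, splitting a switch into independent pipes multiplies the optimal delay by $\Theta(\sqrt{w/p})$. In this range, every local host-based scheme is worse than Ofan by a factor $\Omega(\sqrt k)$.

**Short messages.** A simpler version of the argument applies to small messages and short feedback delays. Let $\Gamma_{\rm perm}(m)$ be the worst expected CCT overhead over partial permutations.

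**Theorem 5.** *Every scheme that is local until $\tau$, with $T\ge\lfloor w/2\rfloor$, has $1+\Gamma_{\rm perm}(m)\ge c\sqrt k$.*

By Thm. 3, Ofan has $\Gamma_{\rm perm}(m)=O(\min\{k,\sqrt{k\log(km)}\})$. Thms. 4 and 5 are proved in Appendix E.

## 5 Discussion

**Worst case.** Our lower bounds hold for the worst workload in a class, and these workloads leave many hosts idle. They do not say that Ofan is optimal on a uniformly random permutation.

**Asymptotics.** We have not optimized the powers of $k$ in Thm. 1 or in the condition $T\ge k^{10}$. Slow rotation serves to identify an exponent. Its constants are large, and we do not propose deploying it.

**Feedback and buffering.** For schemes with feedback, such as REPS and CONGA, our bounds stop growing once $m$ exceeds $2\tau$. The tradeoff between memory and feedback beyond that point remains open. We also assume that a rack chooses an uplink when a packet is sent, without holding the packet or looking ahead.

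## 6 Related Work

**Per-destination rotation.** The question and the algorithm come from [1, 2], which build on DRB [3]. Round-robin per output was used earlier in parallel packet switches [4] and load-balanced routers [5]. The deterministic part of Thm. 3 combines the counting argument familiar from that work with burstiness propagation in the style of Cruz [6]. Rotating by the clock, as in part 3 of Thm. 2, is the idea of the load-balanced switch of Chang, Lee and Jou [7]. Slow rotation adds long dwell times and random offsets to it.

**Lower bounds.** The closest lower bounds are those of Attiya and Hay [8, 9]. They show that distributed demultiplexors in a parallel packet switch incur a delay linear in the number of ports, and that randomization does not remove it. The term $U$ in Thm. 4 is a fat-tree analogue. That theorem adds the tight dependence on $m$ and on the width. Gamarnik, Tsitsiklis and Zubeldia [10] show that a symmetric dispatcher with limited memory and messages cannot make its delay vanish in a subcritical many-server system. We know of no earlier memory threshold for bounded queues in a fat tree.

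**Tools.** We use the Kalton–Roberts theorem on nearly additive set functions [11] and Burkholder's weak-type inequality [12]. Shrinking an additive error by rescaling, as we do in Lemma 2, goes back to Hyers [13].

## 7 Conclusion

For local load balancing under worst-case line-rate traffic with unit jitter, Ofan's pointer table is the smallest memory that keeps queues bounded. With less, the best growth is $\sqrt m$, or $m^{1/3}$ with a shared seed. With more, the expected maximum delay on long messages improves by at most a constant factor.

## Appendix A: What Small Queues Imply

**Notation.** Fix a scheme that is local until $\tau$. In this appendix, $T$ may be any integer with $1\le T\le\min\{m/2,\tau\}$. The workloads below have no intra-rack packets, and we run them all with the same random strings $\omega$. Thus a rack that sends the same packets in two workloads up to slot $t\le T$ makes the same choices up to slot $t$.

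For a set of packets, let $A_a(t)$ count those sent by slot $t$ that take uplink $a$. The *imbalance* of the set is the random array
$$Y(a,t)=A_a(t)-\frac1w\sum_{b=1}^wA_b(t),\qquad 1\le a\le w,\quad 0\le t\le T.$$
Imbalances of disjoint sets add. We use two norms, each paired with a parameter $\beta$:
$$\text{weak:}\quad\|Y\|=\max_{t\le T}\ \mathbb E\,\frac1w\sum_a|Y(a,t)|,\qquad\beta=2+2\min\{\Gamma(m),10Nq(m)\};$$
$$\text{strong:}\quad\|Y\|=\mathbb E\,\frac1w\sum_a\max_{t\le T}|Y(a,t)|,\qquad\beta=2+2\Delta(m).$$
Both lemmas of this appendix hold for either pair.

Consider the $w$ uplinks of a rack, or the $w$ downlinks into a rack. This group is *saturated* if, for every $t\le m$, between $wt$ and $wt+w$ of the packets sent by slot $t$ must cross it.

**Lemma 1.** *In an admissible workload, the packets that cross a saturated group have imbalance $\|Y\|\le\beta$.*

*Proof.* Let $\eta_a$ be the number of slots up to $T$ in which link $a$ of the group is idle, and let $\eta=\sum_a\eta_a$. At the end of each slot $t\in[T,m]$, at most $wt-\eta$ packets have crossed the group, so at least $\eta$ are waiting in the network.

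Taking $t=m$ shows that the CCT overhead, and hence the maximum delay, is at least $\eta/w$. Averaging over these at least $m/2$ slots gives $q(m)\ge\mathbb E\eta/(10n)$. Therefore $\mathbb E\eta/w\le\min\{\Gamma(m),10Nq(m)\}$.

For $t\le T$ we have $A_a(t)\ge t-\eta_a$, so $Y(a,t)\ge-\eta_a-1$. Since $\sum_aY(a,t)=0$, we get $\sum_a|Y(a,t)|\le2(\eta+w)$. This proves the weak bound.

Let $d$ be the maximum delay in the run. The packets counted by $A_a(t)$ all cross link $a$ by slot $t+d$, so $Y(a,t)\le A_a(t)-t\le d$. Hence $\max_t|Y(a,t)|\le d+\eta_a+1$. Its average over $a$ is at most $2d+1$, which proves the strong bound. ∎

**A reference rule.** Fix two distinct racks $R$ and $G$. A *profile* is a vector $x\in\{0,\dots,w\}^T$, extended by $x_t=0$ for $t>T$. Suppose that in each slot $t$, host $i$ of $R$ sends to host $i$ of $G$ for all $i\le x_t$, and that $R$ sends nothing else. Let $\varphi(x)$ be the imbalance of these packets. We write $\mathbf 1_I$ for the indicator of an interval $I$, and $e_t$ for that of slot $t$.

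**Lemma 2.**

**(a) Agreement.** *Let $W$ be an exact workload on slots $1,\dots,T$, and let $F\ne G$ be a rack. Suppose that some rack $H\notin\{F,R\}$ sends nothing in $W$. Let $x_t$ be the number of packets sent to $F$ in slot $t$, and let $Y_F(W)$ be the imbalance of the packets sent to $F$. Then $\|Y_F(W)-\varphi(x)\|\le4\beta$.*

**(b) Additivity.** *If $x$, $y$ and $x+y$ are profiles, then $\|\varphi(x+y)-\varphi(x)-\varphi(y)\|\le12\beta$.*

**(c) Constant rates.** *For every interval $I\subseteq[1,T]$ and $h\in\{0,\dots,w\}$, we have $\|\varphi(h\mathbf 1_I)\|\le64\beta$.*

**(d) Shifts.** *Let $[u_j,v_j]\subseteq[1,T]$ be disjoint intervals, and let $h_j\in\{0,\dots,w\}$. If $x=\sum_jh_je_{u_j}$ and $y=\sum_jh_je_{v_j}$, then $\|\varphi(x)-\varphi(y)\|\le2\beta$.*

**(e) Spreading.** *Let $I_1,\dots,I_K\subseteq[1,T]$ be disjoint intervals of length $L$, and let $t_j\in I_j$ and $h_j\in\{0,\dots,w\}$. If $x=\sum_jh_je_{t_j}$ and $\hat x=\sum_jh_j\mathbf 1_{I_j}$, then $\|\varphi(x)-\varphi(\hat x)/L\|\le16\beta$.*

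*Proof.* **(a)** In each slot up to $m$, let host $i$ of $H$ send to host $i$ of $F$ whenever $W$ sends nothing to that host. Let $Y_{HF}$ be the imbalance of these packets. Together with $W$, they form an exact workload that saturates the downlinks of $F$. So
$$\|Y_F(W)+Y_{HF}\|\le\beta.\tag{1}$$

Now take a rack $J\notin\{F,G,H,R\}$, which exists since $N\ge8$. Form a second workload with three senders:

- $H$ sends exactly as before.
- $R$ sends profile $x$ to $G$.
- In slot $t$, the first $x_t$ hosts of $J$ send to the $x_t$ hosts of $F$ that $H$ does not use, and each host $i>x_t$ of $J$ sends to host $i$ of $G$.

This workload is exact. It saturates the downlinks of $F$, the uplinks of $J$ and the downlinks of $G$. Let $Y_{JF}$ and $Y_{JG}$ be the imbalances of the two parts of $J$'s traffic. Each of
$$Y_{HF}+Y_{JF},\qquad Y_{JF}+Y_{JG},\qquad Y_{JG}+\varphi(x)$$
has norm at most $\beta$. Their alternating sum gives
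$$\|Y_{HF}+\varphi(x)\|\le3\beta.\tag{2}$$
By locality, $Y_{HF}$ is the same random array in (1) and (2). The claim follows.

**(b)** Let two racks send profiles $x$ and $y$ to a third rack $F\neq G$, using disjoint hosts of $F$ in each slot. Call these workloads $W_1$ and $W_2$. By locality, $Y_F(W_1\cup W_2)=Y_F(W_1)+Y_F(W_2)$. Apply (a) to each of the three terms.

**(c)** If $R$ sends $w$ packets in all $m$ slots, its uplinks are saturated. So $\|\varphi(w\mathbf 1_{[1,T]})\|\le\beta$. Stopping after slot $v$ only freezes this array at time $v$, so $\|\varphi(w\mathbf 1_{[1,v]})\|\le\beta$ for all $v$. By (b), $\|\varphi(w\mathbf 1_I)\|\le14\beta$.

Let $M=\max_h\|\varphi(h\mathbf 1_I)\|$. For $h\le w/2$, applying (b) to $h+h$ gives $\|\varphi(h\mathbf 1_I)\|\le M/2+6\beta$. For $h>w/2$, applying (b) to $h+(w-h)$ gives the bound $14\beta+(M/2+6\beta)+12\beta$. Thus $M\le M/2+32\beta$.

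**(d)** Take $H\notin\{R,G\}$. In each slot $t\le m$, let each host $i>y_t$ of $H$ send to host $i$ of $G$. Let $Y_{HG}$ be the imbalance of these packets. If $R$ sends $y$, the workload is exact and saturates the downlinks of $G$.

Suppose that $R$ sends $x$ instead. By slot $t$, host $i$ of $G$ has been sent $t+1$ packets if $u_j\le t<v_j$ and $i\le h_j$ for some $j$. Otherwise it has been sent $t$ packets. So this workload is admissible, and the same group is saturated. By Lemma 1, both $\varphi(x)$ and $\varphi(y)$ are within $\beta$ of $-Y_{HG}$.

**(e)** Let $x^{(r)}$ place $h_j$ packets in the $r$-th slot of each $I_j$. Comparing both profiles with $x^{(1)}$ through (d) gives $\|\varphi(x)-\varphi(x^{(r)})\|\le4\beta$. Since $\hat x=\sum_{r=1}^Lx^{(r)}$, part (b) gives $\|\varphi(\hat x)-\sum_r\varphi(x^{(r)})\|\le12\beta L$. Hence $\|\varphi(\hat x)-L\varphi(x)\|\le16\beta L$. ∎

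## Appendix B: Proof of Thm. 1: The Memory Threshold

**Proof outline.** The deficient rack sends bursts of random sizes. Its final imbalance then has many large martingale increments (Step 1). So it is far from every random variable with small increments (Step 2). On the other hand, Lemma 2 puts it close to such a variable, both with a shared seed (Step 3) and with private coins (Step 4).

We use two published results.

*Burkholder's inequality [12].* Let $Z$ be integrable, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ be a filtration, and put $\partial_jZ=\mathbb E[Z\mid\mathcal F_j]-\mathbb E[Z\mid\mathcal F_{j-1}]$. For every $\lambda>0$,
$$\lambda\,\Pr\Big(\sum_j(\partial_jZ)^2>\lambda^2\Big)\le3\,\mathbb E|Z|.$$

*The Kalton–Roberts theorem [11].* Let $\nu$ be a real function on the subsets of a finite set, with $\nu(\emptyset)=0$ and $|\nu(A\cup B)-\nu(A)-\nu(B)|\le\kappa$ for all disjoint $A,B$. Then there is an additive set function $\mu$ with $|\nu(A)-\mu(A)|\le45\kappa$ for all $A$.

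*Proof of Thm. 1.* Take the rack $G$ of Appendix A to be the deficient rack. We use the weak norm and put $b=w\beta$. Since $\mathbb E|Y(1,T)|\le w\|Y\|$, every bound of Appendix A holds for the expected absolute value of the $(1,T)$ entry, with $b$ in place of $\beta$. In this proof, imbalances and $\varphi$ denote that entry. Put
$$\varepsilon=\frac1{2w},\qquad\gamma=\frac\delta D.$$
Since $\Gamma\ge1$, we have $\beta\le20\min\{\Gamma,1+Nq\}$. It therefore suffices to prove
$$b\ge c\,\delta^{3/2}\,T^\theta/(wD^2).\tag{3}$$

**Step 1: forgetting.** Let $D\le L\le T$, and take $K=\lfloor T/L\rfloor\ge T/(2L)$ consecutive windows of $L$ slots, starting at slot 1. Let $F_1,\dots,F_D$ be distinct racks other than $G$. Draw $h_{j,f}$ uniformly from $\{0,\dots,w-1\}$ for $j\le K$ and $f\le D$, independently of each other and of $\omega$.

In slot $f$ of window $j$, each host $i\le h_{j,f}$ of $G$ sends to host $i$ of $F_f$. In Case 2, each remaining host $i$ of $G$ sends in that slot to host $i$ of a fixed rack other than $G$ and $F_1$. Nothing else is sent. Every outcome is an exact workload $W$.

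Let $Y_f=Y_{F_f}(W)$. Let $\mathcal F_j$ be generated by $\omega$ and the vectors $h_1,\dots,h_j$, and let $z_j$ be the state of $G$ after window $j$. The later choices of $G$ depend only on $\omega$, $z_j$ and the later bursts. So there are functions $V_{j,f}$ such that
$$\mathbb E[Y_f\mid\mathcal F_j]=\text{(an integer)}-\frac1w\sum_{i\le j}h_{i,f}+V_{j,f}(\omega,z_j).$$
Consequently,
$$\partial_jY_f\equiv V_{j,f}(\omega,z_j)-V_{j-1,f}(\omega,z_{j-1})-\frac{h_{j,f}}w\pmod1.\tag{4}$$

Condition on $\mathcal F_{j-1}$. Call a value of $h_j$ *quiet* if it gives $|\partial_jY_f|<\varepsilon$ for all $f$. Suppose that two quiet values $h,h'$ lead to the same state $z_j$. By (4), each coordinate of $(h-h')/w$ is at distance less than $1/w$ from an integer. This forces $h=h'$.

In Case 1, at most $(1-\delta)w^D$ of the $w^D$ values are therefore quiet. In Case 2, the same hosts send in the same slots in every outcome, so the uplinks depend only on $\omega$. Then $V_{j,1}$ does not depend on the state, and at most one of the $w\ge2$ values is quiet.

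In both cases, $h_j$ fails to be quiet with probability at least $\delta$. Hence there is an index $f$ such that $Y=Y_f$ satisfies
$$\sum_{j=1}^K\Pr(|\partial_jY|\ge\varepsilon)\ge\gamma K.\tag{5}$$
Let $x=\sum_jh_{j,f}e_{t_j}$ be the random profile sent to $F_f$.

**Step 2: the errors cannot cancel.** We claim that for every bounded $\mathcal F_K$-measurable $\Psi$,
$$\sum_j\mathbb E|\partial_j\Psi|\le\frac{\varepsilon\gamma K}4\quad\Longrightarrow\quad\mathbb E|Y-\Psi|\ge\frac{\varepsilon\gamma^{3/2}\sqrt K}{48}.\tag{6}$$
Let $M$ count the indices $j$ with $|\partial_j(Y-\Psi)|\ge\varepsilon/2$. By (5) and Markov's inequality, $\mathbb EM\ge\gamma K/2$. Since $M\le K$, we get $\Pr(M>\gamma K/4)\ge\gamma/4$. On this event the squared increments of $Y-\Psi$ sum to more than $\varepsilon^2\gamma K/16$. Burkholder's inequality with $\lambda=\varepsilon\sqrt{\gamma K}/4$ proves (6).

**Step 3: shared seed.** Choose $L=\lceil608b/(\varepsilon\gamma)\rceil$. Then $D\le L\le609b/(\varepsilon\gamma)$. If $L>T$, then $b\ge\varepsilon\gamma T/609$ and (3) holds.

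Otherwise, let $\Psi=\varphi(\hat x)/L$, where $\hat x$ is defined from the windows as in Lemma 2(e). Applying parts (a) and (e) to each outcome of the bursts gives $\mathbb E|Y-\Psi|\le20b$.

Fix the bursts. By parts (b) and (c), deleting window $j$ from $\hat x$ changes $\varphi(\hat x)$ by at most $76b$ in expected absolute value. Let $\Psi'$ be obtained from $\Psi$ by resampling $h_{j,f}$. Then $\mathbb E|\Psi-\Psi'|\le152b/L\le\varepsilon\gamma/4$. Since $\partial_j\Psi=\mathbb E[\Psi-\Psi'\mid\mathcal F_j]$, the hypothesis of (6) holds. Thus
$$20b\ge\frac{\varepsilon\gamma^{3/2}}{48}\sqrt{\frac T{2L}}\ge\frac{\varepsilon\gamma^{3/2}}{48}\sqrt{\frac{\varepsilon\gamma T}{1218\,b}}.$$
This gives $b\ge c\,\varepsilon\gamma^{4/3}T^{1/3}$, which implies (3) with $\theta=1/3$.

**Step 4: private coins.** If $T<D$, then (3) is trivial. Otherwise choose $L=D$. We build a deterministic linear substitute for $\varphi$ and show that its coefficients are small.

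*Removing the randomness.* Let $\bar\varphi(y)=\mathbb E\varphi(y)$ for each fixed profile $y$. Fix the bursts, and take $H\notin\{F_f,R,G\}$ in Lemma 2(a). Then $Y$ and $Y_{HF}$ depend on the coins of different racks, so they are independent. By (1) and Jensen's inequality, $\mathbb E|Y+\mathbb EY_{HF}|\le b$. By (2), $|\mathbb EY_{HF}+\bar\varphi(x)|\le3b$. Averaging over the bursts gives
$$\mathbb E|Y-\bar\varphi(x)|\le4b.\tag{7}$$

*Linearizing.* Each set $A\subseteq\{1,\dots,w\}\times\{1,\dots,T\}$ has a profile, which counts its elements in each slot. Let $\nu(A)$ be the value of $\bar\varphi$ on that profile. By Lemma 2(b), the Kalton–Roberts theorem applies with $\kappa=12b$.

Average the resulting $\mu$ over all ways to permute the $w$ elements within each slot. This preserves the approximation, because $\nu$ is invariant under these permutations. We obtain numbers $\mu_1,\dots,\mu_T$ such that
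$$\Big|\bar\varphi(y)-\sum_t\mu_ty_t\Big|\le540b\quad\text{for every profile }y.\tag{8}$$

*Bounding the coefficients.* Let $\ell=\lceil\sqrt T\rceil$, and split $[1,T]$ into at most $\ell$ intervals of length at most $\ell$. For each such interval $I$, Lemma 2(c) and (8) give $w|\sum_{t\in I}\mu_t|\le604b$.

Let $o_I=\max_{t\in I}\mu_t-\min_{t\in I}\mu_t$. Mark a maximizer and a minimizer in each interval. Divide the intervals with $o_I>0$ into two classes, according to which mark comes first. In one class, apply Lemma 2(d) to the intervals between the marks, with all $h_j=w$. All the differences $\mu_{u_j}-\mu_{v_j}$ have the same sign, so (8) bounds the sum of $wo_I$ over the class by $2b+1080b$. Hence $w\sum_Io_I\le2164b$.

Since $\sum_{t\in I}|\mu_t|\le|\sum_{t\in I}\mu_t|+\ell o_I$, we conclude that
$$w\sum_t|\mu_t|\le2768\,b\,\ell\le5536\,b\sqrt T.\tag{9}$$

*Combining.* Let $\Psi=\sum_t\mu_tx_t$. By (7) and (8), $\mathbb E|Y-\Psi|\le544b$. Also $|\partial_j\Psi|\le w|\mu_{t_j}|$.

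If $5536b\sqrt T>\varepsilon\gamma K/4$, then $b\ge c\,\varepsilon\gamma\sqrt T/D$. Otherwise (9) lets us apply (6), which gives $b\ge c\,\varepsilon\gamma^{3/2}\sqrt{T/D}$. Either bound implies (3) with $\theta=1/2$. ∎

## Appendix C: Proof of Thm. 2: Stateless Schemes

**From bursts to delays.** If a FIFO queue receives at most $|I|+B$ packets in every interval $I$, where $B\ge0$, then no packet waits there more than $B$ slots. This follows from Lindley's formula.

**Lemma 3.** *Let $B\geq0$. Suppose that for every link and interval $I$, at most $|I|+B$ of the packets sent during $I$ are routed through that link. Then every delay is at most $31B$.*

*Proof.* The queues form five layers, which packets visit in order, possibly skipping some. Suppose that every packet waits at most $d$ slots before some layer. The packets that reach one of its links during $I$ were sent during an interval of length at most $|I|+d$. So they wait at most $d+B$ there, and at most $2d+B$ in total. Five iterations from $d=0$ give $31B$. ∎

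*Proof of Thm. 2.* Links to hosts satisfy the hypothesis of Lemma 3 with $B=1$. Each of the $4n$ inter-switch links belongs to a group of $g$ parallel links: those that leave or enter a rack ($g=w$), or those that leave or enter a pod ($g=w^2$).

Fix a link. Let $y_t$ count the packets sent in slot $t$ that must cross its group. These packets all come from, or all go to, a set of $g$ hosts. Hence
$$\sum_{t\in I}y_t\le g(|I|+1)\quad\text{for every interval }I.\tag{10}$$

**RPS.** The number of packets routed through the link, minus its mean $\sum_{i\le t}y_i/g$, is a martingale in the sending slot $t$. Its variance is at most $m+1$. By Doob's inequality, its largest square has mean at most $4(m+1)$. Summing over the links shows that the largest deviation on any link has mean $O(\sqrt{nm})$. By (10), Lemma 3 applies with $\mathbb EB=O(\sqrt{nm})$.

**Slow rotation.** Number the cores $0,\dots,w^2-1$ so that those attached to the same aggregation switches are consecutive. Divide time into epochs of $\Lambda=w^2L$ slots. For each epoch $e$, draw an independent uniform offset $r_e\in\{0,\dots,\Lambda-1\}$. The $i$-th slot of the epoch uses core
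$$\big\lfloor((i+r_e)\bmod\Lambda)/L\big\rfloor.$$
In each epoch, our link is thus selected in $\Lambda/g$ slots, which form at most two intervals. It is selected in any given slot with probability $1/g$.

We first pad the traffic to full load. Put $y_t=0$ for $t>m$, and define
$$b_0=0,\qquad b_t=(b_{t-1}+y_t-g)^+,\qquad\hat y_t=g+b_t-b_{t-1}.$$
Then $\hat y_t\ge y_t$, and $0\le b_t\le g$ by (10).

Write the sum of $\hat y_t$ over the selected slots of epoch $e$ as $\Lambda+Z_e$. The $Z_e$ are independent, and $|Z_e|\le2g$ by telescoping. Moreover, $\mathbb EZ_e$ is the change in $b_t$ over the epoch, divided by $g$. So these means sum to at most 1 over any consecutive epochs.

An interval $I$ consists of whole epochs and at most two partial ones. The number of packets sent during $I$ through our link is therefore at most
$$|I|+2(\Lambda+2g)+1+2\max_e\Big|\sum_{i\le e}(Z_i-\mathbb EZ_i)\Big|.$$
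By Doob's inequality, the square of this maximum has mean at most $16g^2\lceil m/\Lambda\rceil$. Summing over the links, Lemma 3 applies with
$$\mathbb EB=O\big(\Lambda+w^2\sqrt{n\lceil m/\Lambda\rceil}\big).$$
For fixed $k$ and $L=\lceil m^{1/3}\rceil$, this is $O(m^{1/3})$.

**Exact workloads.** Here $y_t\le g$, so $b_t=0$ and $Z_e=0$ for any offsets. With $L=1$, Lemma 3 applies with $B=2w^2$. ∎

## Appendix D: Proof of Thm. 3: Ofan's Delay

*Proof.* **Pointer errors.** Suppose that $h$ packets use a pointer during an interval of slots. A given uplink receives $\lfloor h/w\rfloor$ or $\lceil h/w\rceil$ of them. Call the difference from $h/w$ the *error*. Given the arrival counts at the pointer, the error has mean zero, because the initial position is uniform.

Each inter-switch link is fed by a set of pointers:

- An uplink is fed by the pointers of its own switch.
- A downlink into a rack is fed by the edge pointers for that rack.
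- A link from a core into a pod is fed by the pointers for that pod at the other aggregation switches attached to that core.

Each set has at most $(N-1)w/p\le U$ pointers. Let $B$ be 1 plus the largest absolute sum of errors, over all these links and all intervals. Then $B\le U+1$ always.

**Delays.** In an interval $I$, at most $w(|I|+1)$ packets are sent to a rack. Hence
$$\text{at most }|I|+B\text{ packets sent during }I\text{ use any given downlink into a rack.}\tag{11}$$
We now bound the arrivals at a link during an interval $I$, one layer at a time.

1. *Edge to aggregation.* The rack sends at most $w|I|$ packets, so the link receives at most $|I|+B$. The wait is at most $B$.
2. *Aggregation to core.* The switch receives at most $w|I|$ packets from below. The wait is again at most $B$.
3. *Core to aggregation.* Suppose that the link enters aggregation switch $a$ of pod $Q$. The packets that reach it during $I$ used their aggregation pointers during an interval $I'$ of length at most $|I|+B$. All packets that used those pointers during $I'$ were sent during an interval of length at most $|I|+2B$, and take downlink $a$ into one of the $w$ racks of $Q$. By (11), there are at most $w(|I|+3B)$ of them. The link receives at most $|I|+4B$, so the wait is at most $4B$.
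4. *Aggregation to edge.* Earlier waits total at most $6B$. By (11), the wait is at most $7B$.
5. *Edge to host.* Earlier waits total at most $13B$. By admissibility, the wait is at most $13B+1\le14B$.

Every delay is thus at most $27B\le27(U+1)$.

**Expectation.** Arrival counts at edge pointers are fixed by the workload. Those at aggregation pointers are fixed once we condition on the edge pointers, of which the aggregation pointers are independent. So each sum of errors is, conditionally where needed, a sum of at most $U$ independent centered variables of range at most 1. By Hoeffding's inequality, its absolute value exceeds $\lambda$ with probability at most $2e^{-2\lambda^2/U}$.

By item 1, no pointer is used after slot $m+U+1$. So there are at most $4n(m+U+1)^2$ sums to consider. A union bound gives $\mathbb EB=O(\sqrt{U\log(km)})$.

**Partial permutations.** At most $w$ flows leave or enter a rack, so at most $w$ pointers in use feed a link at an edge switch. At most $(k-1)w/p$ pointers feed a link at a core. Both numbers are at most $kw/p$, and the same proof applies. ∎

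## Appendix E: Proofs of Thms. 4 and 5: Optimality of Ofan

**Proof overview.** Let $\ell=\lfloor w/2\rfloor$. Since $\ell/w\in[1/3,1/2]$, any $\ell$ packets have an imbalance of absolute value at least $1/3$ on every uplink, however they are routed. We let many units send such bursts independently. Their rounding errors accumulate, while Lemma 2 bounds the total by $O(\beta)$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_M$ be independent fair bits, and let $\alpha_1,\dots,\alpha_M$ be reals with $|\alpha_u|\ge1/3$. For every integer $1\le r\le M$,*
$$\Pr\Big(\Big|\sum_u\xi_u\alpha_u\Big|\ge\frac{\sqrt{rM}}{18}\Big)\ge11^{-r}.$$

*Proof.* After negating all $\alpha_u$ if needed, assume $\sum_u\alpha_u\ge0$. With $\sigma_u=2\xi_u-1$, we then have $\sum_u\xi_u\alpha_u\ge\frac12\sum_u\sigma_u\alpha_u$.

Split the indices into $r$ groups, each of size at least $M/(2r)$. The sum $S$ of $\sigma_u\alpha_u$ over a group is symmetric, and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,
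$$S\ge\tfrac12\sqrt{\mathbb ES^2}\ge\tfrac19\sqrt{M/r}.$$
The $r$ groups are independent, and the claimed event occurs when all of them satisfy this inequality. ∎

*Proof of Thm. 4.* **The workload.** Choose racks $F\ne G$ and $H\notin\{F,R\}$. There are $M=U(1-2/N)\ge3U/4$ units outside $F$ and $H$. Let $P=\lfloor\sqrt T/(Uw)\rfloor$. Since $Uw\le k^4/8$ and $T\ge k^{10}$, we have $P\ge\lfloor8T^{1/10}\rfloor\ge32$.

Put $K=L=PM\ell$, so that $KL\le T$. Take $K$ consecutive windows of length $L$, and group them into $P$ consecutive phases. In each phase, each of the $M$ units is assigned $\ell$ windows of its own and an independent fair bit. If the bit is 1, the unit's first host sends one packet to the first host of $F$ at the start of each of those windows. Nothing else is sent.

**The imbalance is at most $96\beta$.** Every outcome $W$ is exact. Let $x$ be its profile. By Lemma 2(b) and (c), $\|\varphi(\hat x)\|\le76\beta K$. By Lemma 2(a) and (e), in either norm,
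$$\|Y_F(W)\|\le20\beta+76\beta K/L=96\beta.\tag{12}$$

**The imbalance is large.** Fix $\omega$, an uplink $a$, and the bits of all earlier phases. Each unit sees only its own packets. So the current phase changes $Y_F(W)(a,\cdot)$ by $\sum_u\xi_u\alpha_u$, where the $\xi_u$ are the bits of this phase and the $\alpha_u$ do not depend on them. Each $\alpha_u$ is an integer minus $\ell/w$, so $|\alpha_u|\ge1/3$.

Apply Lemma 4 with $r=1$ at the end of the first phase, and average over $\omega$ and $a$. By (12) in the weak norm, $96\beta\ge\sqrt M/198$. Since $\beta\le4\Gamma(m)$, this proves the bound on $\Gamma$.

Next take $r=\min\{M,\lfloor\log_{11}P\rfloor\}\ge1$. In each phase, the change has absolute value at least $\sqrt{rM}/18$ with conditional probability at least $1/P$. So with probability at least $1/2$ this happens in some phase, and then $\max_t|Y_F(W)(a,t)|\ge\sqrt{rM}/36$. By (12) in the strong norm, $96\beta\ge\sqrt{rM}/72$. Since $\beta\le4\Delta(m)$ and $r\ge c\min\{U,\log T\}$, this proves the bound on $\Delta$.

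Finally, let $\tau=\infty$ and $m\ge2k^{10}$. Then $T\ge k^{10}$, and $\log T$, $\log m$ and $\log(km)$ are within constant factors of each other. Thm. 3 gives the matching upper bound. ∎

*Proof of Thm. 5.* Apply Appendix A with horizon $T=\ell$ and the weak norm, using only profiles that are constant in time. In the auxiliary workloads of Lemma 2(a) and (b), keep the same source–destination pairs in all $m$ slots. These workloads are partial permutations, and they saturate the same groups. The proof of Lemma 2(c) for $I=[1,\ell]$ uses only constant profiles and the workload in which $R$ sends at full rate. So these three statements hold, for partial permutations and constant profiles, with $\beta=2+2\Gamma_{\rm perm}(m)$.

Choose $F\ne G$, $H\notin\{F,R\}$, and $w$ racks other than $F$ and $H$. For each $i\le w$, independently with probability $1/2$, the first host of the $i$-th rack sends $m$ packets to host $i$ of $F$. Every outcome $W$ is a partial permutation with a constant profile. Hence $\|Y_F(W)\|\le68\beta$ by parts (a) and (c).

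For fixed $\omega$ and $a$, we have $Y_F(W)(a,\ell)=\sum_{i\le w}\xi_i\alpha_i$, with fair bits $\xi_i$ and fixed $|\alpha_i|\ge1/3$. Lemma 4 with $r=1$ gives $68\beta\ge\sqrt w/198$, which is the claim. ∎
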